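# Degenerate random polytopes: flag numbers are their only distribution-free combinatorial statistics

Claude

*Autonomous unpublished manuscript*

In the random polytope model of May and Smith, the sense of each constraint is chosen by a fair coin. The expected face numbers are then the same for all hyperplanes in general position. We drop general position, condition on a non-empty interior, and determine every function of the combinatorial type whose expectation depends only on the linear dependences among the constraints. Coefficients are arbitrary real numbers, and unbounded regions are closed up at infinity. The functions in question are exactly the linear combinations of flag numbers. It is known that flag numbers have this property. For every other function, we prove that there are two systems with the same dependences, differing in a single constraint, on which its expectations differ.

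*Key words:* Random Polytopes, Degeneracy, Distribution-Free Statistics, Flag Numbers, Hyperplane Arrangements.

## 1. Introduction

May and Smith [11] showed that the expected number of $k$-dimensional faces of a random polytope can be computed without knowing how its hyperplanes are distributed. This paper determines how far that result extends when one admits both degenerate constraints and arbitrary combinatorial statistics.

There are two reasons to ask. First, as May and Smith point out, their continuity assumption excludes sparse and integer data. It therefore also excludes degenerate vertices, whose frequency one would like to predict in a test problem. Second, for degenerate arrangements it has long been known that the numbers of regions, faces and chains of faces are fixed by the intersection lattice. It is natural to ask whether any other count over the regions shares this property. We show that, among counts determined by the combinatorial types of the regions, none does. No growth, additivity or locality condition is placed on the statistic.

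Section 2 sets up the model. Section 3 reviews the known formulas and states the characterization. Section 4 shows that a distribution-free statistic obeys a cutting rule and derives the characterization from that rule. The argument rests on a vanishing statement for polytopes that share a face, which is proved in Section 5.

## 2. A definition for distribution-free statistics

A *system* is a list of hyperplanes $a^i\cdot x=b_i$, $i=1,\dots,m$, whose normals are non-zero and span $\mathbb R^n$. We keep assumption (b) of [11], so the senses of the inequalities are fair coin tosses, independent of each other and of the system. We condition on the feasible region having a non-empty interior. For a given system, the outcome is a uniformly chosen region.

To treat bounded and unbounded regions alike, we pass to the $m+1$ linear forms
$$x_0,\qquad a^i\cdot x-b_ix_0\quad(i=1,\dots,m)$$
on $V=\mathbb R^{n+1}$. Each region becomes a pointed cone in the half-space $x_0\ge0$. A cross-section of this cone is a bounded $n$-polytope, namely the region together with its faces at infinity. The face lattice of this polytope is the *type* of the region. A *statistic* is any real function $\varphi$ of the type.

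The *pattern* of the system is the matroid of the $m+1$ forms, that is, the record of which subsets are linearly dependent. The continuity assumption of [11] gives the general position pattern with probability one. Fixing some coefficients and drawing the others from a density gives, in general, another pattern with probability one.

**Definition.** A statistic is *distribution-free* if its expectation is the same under any two distributions concentrated on systems with one and the same pattern.

Point masses are allowed. The definition thus says that the average of $\varphi$ over the regions is a function of the pattern.

For $S\subseteq\{0,\dots,n-1\}$, the *flag number* $f_S$ counts the chains of faces whose set of dimensions is $S$. In particular $f_\emptyset=1$. We call a linear combination of flag numbers *flag-linear*.

## 3. Aggregate properties of degenerate random polytopes

Distribution-free formulas for hyperplanes in general position appear in Cover and Efron [6] and in [11]. Hug and Schneider [8] extended them to a family of metric functionals. For arbitrary arrangements, Zaslavsky [12] expressed the numbers of regions and faces through the matroid. Bayer and Sturmfels [4] did the same for chains of faces, and Klivans and Swartz [9] for sums of conic intrinsic volumes. Backman, Manecke and Sanyal [1, 2] obtained related formulas for invariant fan valuations and for generalized angles.

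These results start from a statistic with a known structure and prove invariance. Our result runs in the opposite direction and is the converse of the theorem of [4], which in the present setting reads as follows.

A *flat* is an intersection of kernels of the forms, with $V$ itself included. For flats $X\subset Y$, let $r(X,Y)$ be the number of regions into which $Y$ is cut by the kernels that contain $X$ but not $Y$. By [12], this number is determined by the pattern.

**Theorem 1** (Zaslavsky; Bayer and Sturmfels). *For a given system and $S=\{s_1<\dots<s_k\}$,*
$$\mathbb E f_S=\frac1{r(0,V)}\sum r(0,X_1)\,r(X_1,X_2)\cdots r(X_k,V),$$
*where the sum is over chains of flats with $\dim X_i=s_i+1$. Hence flag-linear statistics are distribution-free.*

**Proof.** A face spanning $X$ lies in exactly $r(X,Y)$ faces spanning $Y$. The sum therefore counts chains of faces that end in a region of $V$. The regions with $x_0\le0$ are the negatives of those with $x_0\ge0$, so including them does not alter the average. ∎

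**Theorem 2.** *Let $n\ge2$, and let $\varphi$ be a statistic on $n$-polytopes that is not flag-linear. Then there are two real systems in $\mathbb R^n$ that have the same pattern, differ in a single constraint, and give different values of $\mathbb E\varphi$. Consequently a statistic is distribution-free if and only if it is flag-linear.*

By the theorem of Bayer and Billera [3] on the span of flag vectors, the distribution-free statistics form a space of dimension $c_n$, where $c_1=1$, $c_2=2$ and $c_n=c_{n-1}+c_{n-2}$.

Call a vertex *degenerate* if it lies on more than $n$ facets.

**Corollary.** (a) *For $n\ge2$, no non-trivial linear combination of the probabilities of finitely many types is a function of the pattern.*

(b) *For $n\ge3$, neither the expected number of degenerate vertices nor the probability of having one is a function of the pattern.*

**Proof.** (a) Apply Lemma 2 below to the truncations of two vertices. It expresses the value of a flag-linear statistic through its values on polytopes with more facets. Such a statistic cannot have finite, non-empty support.

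(b) Take the $(n-2)$-fold pyramid over a $k$-gon. Its flag numbers are affine in $k$. Both statistics are zero for $k=3$ and equal a positive constant for $k\ge4$. ∎

Table 1 illustrates (b). Both systems consist of six planes through the origin of $\mathbb R^3$, with any three normals independent.

**Table 1.** Two systems with the same pattern

| Normals | Regions bounded by 3, 4, 5, 6 planes | Mean number of bounding planes | Probability of a degenerate vertex |
|---|---|---|---|
| $(1,i,i^2)$, $i=1,\dots,6$ | 12, 18, 0, 2 | 3.75 | 5/8 |
| Vertex axes of an icosahedron | 20, 0, 12, 0 | 3.75 | 3/8 |

## 4. Cutting and sweeping of polytopes

From now on $V$ has dimension $d$. Unless otherwise stated, a *cone* is a pointed polyhedral cone with non-empty interior. We identify its type with that of its cross-section. Statistics are zero on sets without interior. A *ray* is a one-dimensional face, and we use the same letter for a ray and a generator. A form is called positive on a cone if it is positive away from the origin.

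Write $P[c]=P\cap\{c\ge0\}$ and $P[c,c']=P[c][c']$. For a face $G$ of the cone under discussion, $\lambda_G$ denotes a form that is non-negative on the cone and vanishes there exactly on $G$. Put $\lambda=\lambda_{\{0\}}$.

The faces of $P[c]$ are the faces of $P$ on which $c\ge0$, together with $G[c]$ and $G\cap c^\perp$ for the faces $G$ on which $c$ takes both signs. This gives the following rule.

> **Sign rule.** The face lattice of $P[c]$ is determined by that of $P$ and the signs of $c$ on the rays of $P$.

### Invariant statistics

An *arrangement* $\mathcal A$ is a finite list of non-zero forms spanning $V^*$. Let $\Sigma_\varphi(\mathcal A)$ be the sum of $\varphi$ over its closed regions. Two arrangements are *neighbors* if they differ in one entry and have the same matroid.

We call $\varphi$ *invariant* if there is a $k\ge0$ such that, for all neighbors $\mathcal A,\mathcal A'$,
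$$\Sigma_\varphi(\mathcal A,\tau)=\Sigma_\varphi(\mathcal A',\tau)\quad\text{for almost all lists $\tau$ of $k$ further forms.}$$
The extra forms are needed for the induction. For lists of fixed length, these sums are constant on each of finitely many semialgebraic sets, so Fubini's theorem applies. We shall prove:

> $\mathrm I(d)$: Every invariant statistic on $d$-dimensional cones is flag-linear.

Theorem 2 follows from the case $k=0$ of $\mathrm I(n+1)$. Given neighbors with different sums, take one of their common entries as $x_0$ and discard its multiples from both lists.

### Null statistics

Let $E$ be a pointed polyhedral cone of any dimension, spanning a subspace $F$ of codimension $j$. Let $\mathcal P(E)$ be the set of cones having $E$ as a face. The *link* at $E$ of such a cone is its image in $V/F$.

A *side form* is a form on $V$ that is non-negative and not identically zero on $E$. A *frame* is an intersection $U$ of finitely many half-spaces $\{u\ge0\}$, with each $u$ a side form, such that $U\cap F=E$. For $E=\{0\}$ the only frame is $V$.

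An arrangement $\mathcal B$ in $V/F$ cuts a frame $U$ into *cells*, one over each region of $\mathcal B$. Each cell belongs to $\mathcal P(E)$ and has that region as its link.

A function $\Psi$ on $\mathcal P(E)$ is a *null statistic* if it has two properties:

1. It takes equal values on cones related by an isomorphism of face lattices that fixes every face of $E$.
2. Its sum over the cells is zero for every $U$ and $\mathcal B$.

The second statement in our induction is:

> $\mathrm N(j)$: For every $V$ and every $E$ of codimension $j$, all null statistics are zero.

The statements $\mathrm I(1)$ and $\mathrm I(2)$ hold because there is only one type in these dimensions. The statement $\mathrm N(0)$ holds because $E$ is then the only cell. In this section we deduce $\mathrm I(d)$ from $\mathrm I(d-1)$ and $\mathrm N(0),\dots,\mathrm N(d-2)$. In Section 5 we deduce $\mathrm N(j)$ from $\mathrm I(j)$ and $\mathrm N(0),\dots,\mathrm N(j-1)$. Together these prove both statements in all dimensions.

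A form is *steep* on $P\in\mathcal P(E)$ if it is positive on all rays of $P$ outside $E$. Adding a large multiple of $\lambda_E$ makes any form steep without changing it on $F$. The next lemma bends a frame so that given forms become steep on all its cells at once.

**Lemma 1.** *Let $U$ be a frame for $E$, let $\mathcal B$ be an arrangement in $V/F$, and let finitely many forms be positive at a point $o$ in the relative interior of $E$. Then there is a frame on all of whose cells these forms are steep, and whose cells are images of the cells of $U$ under linear automorphisms fixing $F$ pointwise.*

**Proof.** Put $|v|=\sum_{h\in\mathcal B}|h(v)|$ and consider the map $v\mapsto v+M|v|o$. Over each region of $\mathcal B$ it is a linear shear fixing $F$. It takes $U$ to the set given by $u(v)\ge Mu(o)|v|$, where $u$ runs through the defining forms of $U$. This set is a frame, with defining forms $u-Mu(o)\sum\pm h$.

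A ray $v$ of a cell that is outside $E$ has $|v|>0$. For large $M$, the given forms are therefore positive on its image. ∎

Call $(c,c')$ a *cutting pair* for $P$ if $c+c'$ is positive on $P$. Then $c'$ is positive on the rays created by $c$. Hence the type of $P[c,c']$ is determined by the lattice of $P$ and the signs of $c,c'$ on its rays. Define
$$D(P;c,c')=\varphi(P)-\varphi(P[c])-\varphi(P[c'])+\varphi(P[c,c']).$$

**Lemma 2.** *Let $d\ge3$, assume $\mathrm N(0),\dots,\mathrm N(d-2)$, and let $\varphi$ be invariant. Then $D(P;c,c')=0$ for every cutting pair in which neither form vanishes on a ray of $P$.*

**Proof.** Let $(c_0,c_0')$ be a cutting pair such that $c_0$ vanishes on exactly one ray $p$ and $c_0'$ on exactly one ray $q$. Necessarily $c_0(q)>0$ and $c_0'(p)>0$. Choose $c_\pm$ near $c_0$ with sign $\pm$ at $p$, and $c_\pm'$ near $c_0'$ with sign $\pm$ at $q$. The *double flip* at $p,q$ is
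$$\Delta(P)=\sum_{\sigma,\sigma'=\pm}\sigma\sigma'\,\varphi\bigl(P[c_\sigma,c'_{\sigma'}]\bigr).$$

Suppose $c$ and $c'$ increase continuously to positive forms, each crossing one ray at a time. After a small perturbation, adding multiples of $\lambda$ has this effect. Then $D(P;c,c')$ telescopes into double flips, one for each pair of rays with $c(p)<0$ and $c'(q)<0$.

It suffices to show that all double flips vanish. We use induction on the codimension of the smallest face $G$ containing $p$ and $q$. This codimension is at most $d-2$.

*(Localization)* Put $e=\lambda_p-\delta\lambda$ and $e'=\lambda_q-\delta\lambda$. Take $\delta>0$ small, and then take $c_\pm,c'_\pm$ close enough to $c_0,c_0'$. The cutting pair $(e,e')$ removes small neighborhoods of $p$ and $q$.

The form $c_0$ vanishes on no ray of $P[e]$ or $P[e,e']$, and $c_0'$ vanishes on no ray of $P[e']$. The sum defining $\Delta$ is therefore zero on these three cones, and
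$$\Delta(P)=\sum_{\sigma,\sigma'}\sigma\sigma'\,D\bigl(P[c_\sigma,c'_{\sigma'}];e,e'\bigr).$$

Fix $Q=P[c_\sigma,c'_{\sigma'}]$ and put $E=Q\cap G$. This face has the same dimension as $G$, since $c_0=c_0'>0$ at some point between $p$ and $q$.

Let $p',q'$ be rays of $Q$ with $e(p')<0$ and $e'(q')<0$. They are close to $p$ and $q$. A facet of $Q$ containing both must therefore come from a facet of $P$ containing $p$ and $q$. Thus
$$\text{every face of $Q$ containing $p'$ and $q'$ contains $E$.}\tag{1}$$

Perturb $e,e'$ generically. Increase them first by multiples of $\lambda_E$ to steep forms $\bar e,\bar e'$, and then by multiples of $\lambda$. By (1) and the induction hypothesis, each double flip with $p'$ or $q'$ outside $E$ vanishes. Hence
$$D(Q;e,e')=D(Q;\bar e,\bar e').$$

For any $P'\in\mathcal P(E)$, let $\Psi(P')$ be the value of $D$ at steep extensions of $e|_F$ and $e'|_F$. By the sign rule, $\Psi$ is well defined and has property 1 of a null statistic. If it also has property 2, then $\Psi(Q)=0$ by assumption, and the induction step is complete.

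*(Summation over cells)* We may assume that each of $e,e'$ is negative on some ray of $E$, since otherwise $\Psi=0$. By (1), the open segment between two such rays lies in the relative interior of $E$. It contains a point at which $e=e'>0$.

Given $U$ and $\mathcal B$, Lemma 1 now lets us assume that $e$, $e'$ and $\lambda$ are steep on every cell. In particular, $e+e'$ and $\lambda$ are positive on $U$. Telescope along $e+\theta\lambda$ and $e'+\theta'\lambda$ in all cells simultaneously. It remains to show that each resulting double flip has sum zero over the cells. Denote its rays and forms again by $p,q,c_0,c_0'$. By (1), $p+q$ lies in the relative interior of $E$.

Let $\mathcal A$ consist of $\mathcal B$, the defining forms of $U$, the form $\lambda$, and a list $\tau$ of $k$ forms positive on $U$. The cells are regions of $\mathcal A$. Almost all extensions of a list by two forms have the same matroid. By invariance and Fubini's theorem, we can thus choose $\tau$ so that
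$$\sum_{\sigma,\sigma'}\sigma\sigma'\,\Sigma_\varphi(\mathcal A,c_\sigma,c'_{\sigma'})=0\tag{2}$$
for almost all $c_\pm,c'_\pm$.

Perturb $c_0,c_0'$, keeping $c_0(p)=c_0'(q)=0$, so that neither vanishes on any further one-dimensional flat of $\mathcal A$ and they are independent on every two-dimensional flat. This does not change the double flips of the cells. Then choose nearby $c_\pm,c'_\pm$ that satisfy (2).

Consider the pieces $C[\eta c_\sigma,\eta'c'_{\sigma'}]$, where $C$ is a region of $\mathcal A$ and $\eta,\eta'$ are signs. The rays of $C[\eta'c'_{\sigma'}]$ are close to rays of $C[\eta'c_0']$. Among the latter, $c_0$ can vanish only on $\pm p$. So the type of the piece is independent of $\sigma$ unless $C[\eta'c_0']$ contains $p$ or $-p$. Likewise, it is independent of $\sigma'$ unless $C[\eta c_0]$ contains $q$ or $-q$.

Since $\lambda$ belongs to $\mathcal A$, a piece can contribute to (2) only if $C$ or $-C$ contains both $p$ and $q$. In the first case $C$ contains $p+q$, so it is a cell, and $\eta=\eta'=+$. The second case gives the negatives of these pieces. Thus (2) reads $2\sum_C\Delta(C)=0$, with the sum taken over the cells. ∎

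We return to the language of polytopes. Let $I$ be a segment, and define statistics in one dimension lower by
$$g(L)=\varphi(L\times I),\qquad y(L)=\varphi(\operatorname{Pyr}L).$$
Suppose that a hyperplane $t=0$ avoids the vertices of $P$ and cuts it into $P^+$ and $P^-$, with section $P^0$. Lemma 2, applied to the pair $(t,\delta\lambda-t)$ for small $\delta$, gives the *cutting rule*
$$\varphi(P^+)+\varphi(P^-)=\varphi(P)+g(P^0).\tag{3}$$

Cutting formulas for flag numbers are studied in [7], and Lee [10] computes flag numbers by sweeping a hyperplane across a polytope. We use such a sweep to recover an unknown statistic from (3).

**Lemma 3.** *For $d\ge3$, the statements $\mathrm I(d-1)$ and $\mathrm N(0),\dots,\mathrm N(d-2)$ imply $\mathrm I(d)$.*

**Proof.** Let $\varphi$ be invariant. Summing (3) over the regions of an arrangement gives, for almost all $t$,
$$\Sigma_\varphi(\mathcal A,t)-\Sigma_\varphi(\mathcal A)=\Sigma_g(\mathcal A|_{t^\perp}).\tag{4}$$

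*(Prisms)* Write $V=V'\times\mathbb R$, with last coordinate $s$. For an arrangement $\mathcal B$ in $V'$, apply (4) to $\mathcal A=(\mathcal B,s,\tau)$. For almost all $t$ and $\tau$, the left side is unchanged when $\mathcal B$ is replaced by a given neighbor.

Projection identifies $t^\perp$ with $V'$, and $\mathcal A|_{t^\perp}$ with $(\mathcal B,\tau')$. Here $\tau'$ consists of the restrictions of $s$ and $\tau$, and it ranges over almost all lists of $k+1$ forms. So $g$ is invariant, and therefore flag-linear.

*(Pyramids)* For almost all $t$, the matroid of $\mathcal A$ determines those of $(\mathcal A,t)$ and $\mathcal A|_{t^\perp}$. By Theorem 1, it then determines the right side of (4). We may therefore remove the forms of $\tau$ one at a time and conclude that $\varphi$ is invariant with $k=0$.

Since $\Sigma_\varphi(\mathcal B,s)=2\Sigma_y(\mathcal B)$, the statistic $y$ is invariant, and therefore flag-linear. The flag numbers of a pyramid are linear in those of its base, so
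$$w(R)=y(\operatorname{Pyr}R)-g(\operatorname{Pyr}R)$$
is flag-linear as well.

*(Wedges)* Let a hyperplane $r=0$ avoid the vertices of $L$ and cut it into $L^+$ and $L^-$, with section $R$. Consider the wedges
$$W^\pm=\{(x,s):x\in L,\ 0\le s\le\pm r(x)\}.$$
Let $T$ be a triangle. Cutting $W^\pm$ close to $r=0$ produces pieces of types $L^\pm\times I$ and $R\times T$, with section $R\times I$.

Next cut $\operatorname{Pyr}\operatorname{Pyr}R$ between $R$ and the two apexes. The pieces have types $(\operatorname{Pyr}R)\times I$ and $R\times T$, and the section is again $R\times I$. Subtracting the two instances of (3) yields
$$\varphi(W^\pm)=g(L^\pm)+w(R).\tag{5}$$

*(The sweep)* Choose a linear height function with distinct values on the vertices of $P$. Follow the value of $\varphi$ on the part of $P$ below a rising level. It starts at $0$, ends at $\varphi(P)$, and changes only at vertices.

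Cut off a small pyramid at a vertex $v$, with base $L_v$. Let $L_v^+$, $L_v^-$ and $R_v$ be the parts of $L_v$ above, below and at the height of $v$. By (3), the jump at $v$ may be computed in this pyramid.

At the lowest vertex the jump is $y(L_v)$, and at the highest it is $y(L_v)-g(L_v)$. At any other vertex, the part of the pyramid below the level changes from a wedge $W^-$ to the complement of a wedge $W^+$. The latter is cut off along a section of type $L_v^+$. The jump is therefore
$$y(L_v)+g(L_v^+)-\varphi(W^+)-\varphi(W^-).$$
Using (5), and assigning zero to empty polytopes, we obtain
$$\varphi(P)=\sum_v\bigl(y(L_v)-g(L_v^-)-2w(R_v)\bigr).\tag{6}$$

It remains to show that each flag number of $L_v$, $L_v^-$ or $R_v$, summed over $v$, is flag-linear in $P$. A face $G\ni v$ of positive dimension gives one face of $L_v$. It gives a face of $R_v$ if $v$ is neither its highest nor its lowest vertex. It gives a face of $L_v^-$ not contained in $R_v$ if $v$ is not its lowest vertex.

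Append the whole polytope to each chain being counted, and sort the chains by how many members lie in $R_v$. A chain of a given sort is then a chain $G_1\subseteq\dots\subseteq P$ of prescribed dimensions, together with an admissible vertex $v$ of $G_1$. The number of admissible vertices is $f_0(G_1)$, $f_0(G_1)-1$ or $f_0(G_1)-2$, according to the sort. The resulting sums are flag-linear in $P$, and hence so is (6). ∎

## 5. The class of null statistics

A null statistic could a priori depend on all the facets of a cone, including those that touch only the boundary of $E$. We first show that it depends only on the link.

**Lemma 4.** *Let $E$ have codimension $j\ge1$, assume $\mathrm N(0),\dots,\mathrm N(j-1)$, and let $\Psi$ be a null statistic on $\mathcal P(E)$. Then $\Psi(P[u])=\Psi(P)$ for every $P\in\mathcal P(E)$ and every side form $u$.*

**Proof.** Call $E\cap u^\perp$ the *base* of $u$. We use induction on its dimension. Fix a proper face $E_0$ of $E$, and let $\mathcal U$ be the convex set of side forms with base $E_0$. This set is open in the space of forms vanishing on $E_0$.

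Let $L$ be the link of $P$ at $E_0$. We identify its faces with the faces of $P$ containing $E_0$. Call $u\in\mathcal U$ *regular* if it vanishes on no ray of $L$.

*(Step 1)* For regular $u$, we claim that $\Psi(P[u])$ depends only on the signs of $u$ on the rays of $L$. By convexity, it is enough to prove that this value is locally constant.

Call a face of $P$ *bad* if it is contained in $u^\perp$ but not in $E$. If there is no bad face, local constancy follows from the sign rule.

Otherwise let $B$ be a maximal bad face and put $E_1=B\cap E$. Then $E_1\subseteq E_0$. The inclusion is strict, since otherwise $B$ would contain a ray of $L$. For small $\delta>0$, the form
$$z=\delta\lambda_{E_1}-\lambda_E$$
is a side form with base $E_1$ that is negative on every ray of $P$ outside $E$. By induction, replacing $P$ by $P[z]$ changes none of the values $\Psi(P[u'])$ for $u'\in\mathcal U$. It also leaves $L$ unchanged, because $z$ is positive on the relative interior of $E_0$.

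A bad face of $P[z]$ has the form $G[z]$ or $G\cap z^\perp$, where $z$ takes both signs on $G$. Either $G$ is bad, or $z|_G$ is a multiple of $u|_G$. For a given $G$, the second alternative can hold for at most one $\delta$. Indeed, two such values would make $z|_G$ a multiple of $\lambda_E|_G$, which has constant sign.

Avoid these finitely many values. Then every maximal bad face of $P[z]$ equals $B'[z]$ for some maximal bad face $B'$ of $P$. Since $B[z]=E_1$ is not bad, the number of maximal bad faces has dropped. Repeating the operation proves the claim.

*(Step 2)* Suppose that $u_0\in\mathcal U$ vanishes on exactly one ray $p$ of $L$. Let $u_\pm\in\mathcal U$ be near $u_0$, with sign $\pm$ at $p$. We claim that
$$\Psi(P[u_+])=\Psi(P[u_-]).$$
Let $G$ be the smallest face of $P$ containing $E$ and $p$. It strictly contains $E$. We use a second induction, on the codimension of $G$.

Choose $e\in\mathcal U$ that removes a small neighborhood of $p$ from $L$, and take $u_\pm$ close enough to $u_0$. The form $u_0$ is regular for $P[e]$, so Step 1 gives $\Psi(P[e,u_+])=\Psi(P[e,u_-])$. It suffices to prove $\Psi(Q[e])=\Psi(Q)$ for each of the cones $Q=P[u_\pm]$.

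Put $E'=Q\cap G$, a face of the same dimension as $G$. A facet of $Q$ containing $E$ comes from a facet of $P$. If $e$ is negative somewhere on it, that facet of $P$ contains $p$. Hence
$$\text{a face of $Q$ that contains $E$ and a point with $e<0$ contains $E'$.}\tag{7}$$

Perturb $e$ generically within $\mathcal U$, and add multiples of $\lambda_{E'}$ until it is steep with respect to $E'$. The rays of the link that are crossed lie outside $E'$. By (7), Step 1 and the second induction hypothesis, $\Psi(Q[e])$ does not change.

For $P'\in\mathcal P(E')$, put
$$\Psi'(P')=\Psi(P')-\Psi(P'[\bar e]),$$
where $\bar e$ agrees with $e$ on $E'$ and is steep with respect to $E'$. By the sign rule, $\Psi'$ is well defined and has property 1. The codimension of $E'$ is less than $j$, so the claim will follow once we verify property 2.

Let $U'$ be a frame for $E'$, and let $\mathcal B'$ be an arrangement in $V/\operatorname{span}E'$. The form $e$ is positive on the relative interior of $E$, and hence at some relatively interior point of $E'$. By Lemma 1, we may assume that $e$ is steep on all cells.

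Let $h_1,\dots,h_l$ be the defining forms of $U'$ that vanish on $E$. If $v$ is a ray of a cell and $e(v)<0$, then $v\in E'$, and (7) gives $h_i(v)>0$ for every $i$. Consequently $h_i+\varepsilon e\ge0$ on $U'$ for a sufficiently small $\varepsilon>0$.

Define $U$ by the forms $h_i+\varepsilon e$ and the remaining defining forms of $U'$. Both $U$ and $U[e]$ are frames for $E$. The list $\mathcal B=(\mathcal B',h_1,\dots,h_l)$ has common kernel $F$, so it is an arrangement in $V/F$.

The cells of $(U,\mathcal B)$ on which all $h_i\ge0$ are exactly the cells of $(U',\mathcal B')$. On every other cell some $h_i\le0$, which forces $e\ge0$. Cutting by $e$ leaves those other cells unchanged. Subtract the zero sum for $(U[e],\mathcal B)$ from the zero sum for $(U,\mathcal B)$. The result is the required zero sum for $\Psi'$.

*(Step 3)* Move a regular form to one that is positive on $L$, crossing one ray at a time. Steps 1 and 2 give $\Psi(P[u])=\Psi(P)$ for all regular $u$.

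For arbitrary $u\in\mathcal U$, take $u'=\delta\lambda_{E_0}-\lambda_E$ with $\delta$ small. It is regular for both $P$ and $P[u]$, and $P[u']\subseteq P[u]$. Therefore
$$\Psi(P[u])=\Psi(P[u'])=\Psi(P).\qquad∎$$

The last step uses a theorem of Billera, Ehrenborg and Readdy [5]: *a flag-linear statistic that vanishes on all $j$-dimensional zonotopes vanishes on all $j$-polytopes.* By polarity, the same holds with the polars of zonotopes in place of zonotopes.

**Lemma 5.** *For $j\ge1$, the statements $\mathrm I(j)$ and $\mathrm N(0),\dots,\mathrm N(j-1)$ imply $\mathrm N(j)$.*

**Proof.** Let $\Psi$ be a null statistic on $\mathcal P(E)$, and identify $V$ with $F\times V/F$. Suppose $P$ has link $K$ at $E$. The cone $P\cap(E\times K)$ is obtained from each of $P$ and $E\times K$ by cutting with side forms. Lemma 4 gives
$$\Psi(P)=\Psi(E\times K)=:\chi(K).$$

The function $\chi$ depends only on the type of $K$, and its sum over the regions of every arrangement is zero. For $j=1$ there are two regions of the same type, so $\chi=0$.

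Let $j\ge2$. The statistic $\chi$ is invariant, so it is flag-linear by $\mathrm I(j)$. Arrangements of the form $(\mathcal B,s)$ show that $L\mapsto\chi(\operatorname{Pyr}L)$ is a null statistic on $\mathcal P(\{0\})$ in dimension $j-1$. By $\mathrm N(j-1)$, the statistic $\chi$ vanishes on pyramids.

For a $j$-polytope $Z$, let $\widehat\chi(Z)$ be the sum of $\chi$ over the facets of $Z$. This statistic is flag-linear. It vanishes on polars of zonotopes, because the cones over their facets are the regions of arrangements. By [5], it vanishes identically.

Now let $Z$ be the pyramid over any $(j-1)$-polytope $K$. Its facets are $K$ and pyramids, so $\chi(K)=\widehat\chi(Z)=0$. ∎

Lemmas 3 and 5 complete the induction and prove Theorem 2.

## 6. Conclusions

We have located the limit of distribution-free combinatorial formulas in the May–Smith model with degenerate constraints. First, the known formulas for flag numbers exhaust the statistics whose means are determined by the pattern. Second, every other statistic is exposed by changing a single constraint. Third, the expected number of degenerate vertices and the probabilities of individual types cannot be predicted from the pattern alone.

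The examples in Theorem 2 have real coefficients, and we give no bound on their size or on the difference between their means. The characterization concerns functions of the face lattice after closure at infinity. Statistics that also use the objective function, or that distinguish the faces at infinity, are not classified here.
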